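# Recovering the Information Lost by Fixed-Effect Elimination in Short-Panel Stochastic Frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**: Likelihood methods for panel stochastic frontiers remove producer effects by taking within-producer contrasts. We show that this step discards information that can be recovered without restricting the effects. The setting has a fixed number of periods, bounded inputs, additive effects, and a smooth parametric output distribution that can be estimated from contrasts at the usual rate. We construct an estimator that is asymptotically normal and at least as precise as the contrast likelihood for every array of effects, bounded or not. It attains the local asymptotic minimax risk around every joint distribution of inputs and effects. In the normal–half-normal model with positive inefficiency and a frontier linear in its coefficients, this risk is strictly below that of every contrast-based estimator, for every parameter and panel length. The result for the error scales extends to a nonparametric frontier estimated at a polynomial rate faster than $N^{-1/4}$, where $N$ is the number of producers. With two periods, a linear frontier, and inefficiency allowed to vanish, the minimax rate for the squared inefficiency scale is $\min\{N^{-1/4},(\tau^2/N)^{1/3}\}$, where $\tau\ge1$ bounds the standard deviation of the effects. One confidence interval, valid for all effects, attains this rate for every $\tau$.

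## 1 Introduction

The stochastic frontier model of Aigner, Lovell and Schmidt (1977) separates inefficiency from noise through the shape of their combined distribution. In panel data, Greene (2005) added a free intercept for each producer, so that permanent heterogeneity is not counted as inefficiency. Estimating these intercepts biases the error scales in short panels.

The accepted remedy is to eliminate the intercepts. Chen, Schmidt and Wang (2014) use the likelihood of within-producer deviations, Belotti and Ilardi (2018) use first differences, and Bellio and Grassetti (2024) integrate the intercepts out. Nie, Pan and Zhang (2026), whose work prompted ours, combine orthogonal contrasts for producer and year effects with a Gaussian process frontier. They observe that the contrasts form a maximal invariant.

Existing theory suggests that elimination is harmless. With Gaussian errors, the within estimator is semiparametrically efficient (Park, Sickles and Simar, 1998). Zhang (2026a) discusses a trade-off between exactness and information in the frontier model, but finds that levels cannot guarantee a distinction between production and cost frontiers with two periods. Zhang (2026b) proves that two-period confidence regions for efficiency gaps cannot be guaranteed to shrink faster than $N^{-1/4}$, even if levels are used. These frontier results concern the least favorable intercepts. They leave open whether one procedure can match the contrast likelihood in the worst case and beat it at all ordinary configurations.

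We show that one can, and we determine the largest possible improvement. The construction pairs each producer with a simulated output history. Given the sum of the two average outputs, the real and simulated contrasts are exchangeable, whatever the intercept. Antisymmetric functions of the pair therefore give moment conditions that use levels and are exactly free of the effects.

Our results fall into three groups. First, in smooth parametric models with additive effects, a regularized combination of these moments gives asymptotically valid inference for every array of effects and is never less precise than the contrast likelihood (Theorem 1). The same estimator is locally asymptotically minimax around every distribution of inputs and effects (Theorem 2). The main step is a Tauberian argument showing that the simulated moments miss no information.

Second, the improvement is strict (Theorem 3). With independent, identically distributed errors that have an exponential moment, elimination loses information about every slope unless the errors are Gaussian. In the normal–half-normal model with positive inefficiency, it loses information about every parameter. With three periods, small inefficiency and little heterogeneity, it multiplies the variance for the inefficiency scale by a factor close to four or more (Proposition 3).

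Third, we go beyond regular parametric frontiers while keeping normal–half-normal errors. Given a sufficiently accurate nonparametric frontier estimate, the error scales can still be estimated optimally, and contrast-efficient estimators of frontier functionals can be strictly improved (Theorem 4). With two periods and a linear frontier, levels improve the rate $N^{-1/4}$ exactly when the standard deviation of the effects is $o(N^{1/8})$. The rate is $N^{-1/3}$ when that standard deviation is bounded (Theorem 5).

Several ideas come from earlier work. Lindsay (1985) showed that learning the distribution of incidental parameters can increase precision. Van der Vaart (1988, 1996) obtained efficient estimators in mixtures with a sufficient statistic for the effect, including paired exponential observations. A frontier model has no such scalar statistic. Bickel and Klaassen (1986), Pfanzagl (1993) and Strasser (1996) study efficiency with nonrandom incidental parameters. Effect-free moments are the subject of Tsiatis and Ma (2004) and Bonhomme (2012), who obtain them through operator equations. Ours are explicit, and their algebra resembles the cross-relation of Xu et al. (1995). That levels of two repeated measurements reveal more than their difference goes back at least to Kotlarski (1967). Our regularization follows Carrasco and Florens (2000).

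Section 2 introduces the model and the moments, and Section 3 gives the efficiency theory. Section 4 treats unknown frontiers and two-period panels, and Section 5 discusses limitations. Appendix A contains the proofs.

## 2 Panel frontiers and effect-free moments

### 2.1 Panel stochastic frontier model

There are $N$ independent producers and a fixed number $T\ge2$ of periods. Log output satisfies
$$
y_{it}=\alpha_i+\gamma_t+f(x_{it})+\varepsilon_{it},\qquad \varepsilon_{it}=v_{it}-u_{it},\tag{1}
$$
where all $v_{it}\sim N(0,\sigma_v^2)$ and $u_{it}\sim N^+(0,\sigma_u^2)$ are independent. The input history $x_i$ lies in a compact Euclidean set $\mathcal X$. The pairs $(x_i,\alpha_i)$ are nonrandom and may change with $N$. Their empirical distribution is $G_N$.

Most of the theory uses only the representation
$$
y_i=\alpha_i\mathbf 1_T+e_i,
$$
where the law of $e_i$ depends on $x_i$ and on a parameter $\theta$ in an open set $\Theta\subset\mathbb R^d$. This form allows other error distributions, heteroskedasticity and serial correlation.

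Let $C_T$ have $T-1$ orthonormal columns orthogonal to $\mathbf 1_T$. A vector $y$ is described by its contrasts $w=C_T'y$ and its level $m=\mathbf 1_T'y/T$. If $(W_i,M_i)$ are the coordinates of $e_i$, we observe
$$
w_i=W_i,\qquad m_i=\alpha_i+M_i .
$$
Write $p_\theta(w,m\mid x)$ for the density of $(W,M)$ and $q_\theta(w\mid x)$ for that of $W$. The contrast likelihood is $\prod_iq_\theta(w_i\mid x_i)$.

For a distribution $G$ on $\mathcal X\times\mathbb R$ with input marginal $G_X$, let $E_G$ denote expectation when $(x,\alpha)\sim G$ and, given this pair, $(W,M)\sim p_\theta(\cdot\mid x)$. Define
$$
S=\partial_\theta\log p_\theta(W,M\mid x),\qquad s=\partial_\theta\log q_\theta(W\mid x)=E(S\mid x,W),\qquad \mathcal J=E_G(ss').
$$
The contrast information $\mathcal J$ depends on $G$ only through $G_X$.

**Assumption 1 (Regularity).** The density $p_\theta$ is positive. The functions $\log p_\theta$, $\log q_\theta$ and their first three $\theta$-derivatives are jointly continuous in all arguments. For each compact $\Theta_0\subset\Theta$, these derivatives are bounded on $\Theta_0\times\mathcal X$ by a function $F(w,m)\ge1$ with
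$$
\iint(F^4+m^2)\sup_{\theta\in\Theta_0,\,x\in\mathcal X}p_\theta(w,m\mid x)\,dw\,dm<\infty .
$$
For every $\theta$, $x$ and real $\xi$, the transform $\int e^{\mathrm i\xi m}p_\theta(w,m\mid x)\,dm$ is nonzero on a set of $w$ of positive measure.

**Assumption 2 (Estimability from contrasts).** At the pair $(\theta,G_X)$ under study, $\mathcal J$ is positive definite. There is an estimator $\tilde\theta$, based on inputs and contrasts, such that $\tilde\theta-\theta_N=O_p(N^{-1/2})$ whenever the true values $\theta_N$ tend to $\theta$ and the empirical input distributions tend weakly to $G_X$.

Neither assumption involves the effects. The *baseline model* is (1) with $\sigma_u,\sigma_v>0$ and $(\gamma_t+f(x_{it}))_{t\le T}=Z(x_i)\beta$, where $Z$ is known and continuous and $E_G(Z'C_TC_T'Z)$ is nonsingular. It covers Cobb–Douglas and translog frontiers with free year effects. The common intercept belongs to $\alpha_i$, and $\theta=(\beta,\sigma_u,\sigma_v)$.

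**Proposition 1 (Baseline model).** *The baseline model satisfies Assumptions 1 and 2.*

The proof is in Appendix A.1.

### 2.2 Moments from a simulated history

A *kernel* is a bounded measurable function with $K(x,w,\tilde w,z)=-K(x,\tilde w,w,z)$. Each kernel defines a function of one producer's data,
$$
\psi_K(x,w,m;\theta)=\iint K(x,w,\tilde w,m+\tilde m)\,p_\theta(\tilde w,\tilde m\mid x)\,d\tilde w\,d\tilde m .\tag{2}
$$
The integral averages over histories simulated with the same inputs and a zero effect.

**Proposition 2 (Exact centering).** *For every kernel and every $x$, $\alpha$ and $\theta$,*
$$
E_\theta\{\psi_K(x,W,\alpha+M;\theta)\}=0 .
$$

*Proof.* The expectation equals $E\,K(x,W,\tilde W,\alpha+M+\tilde M)$, where $(\tilde W,\tilde M)$ is an independent copy of $(W,M)$. Exchanging the copies preserves their joint law and reverses the sign. ∎

For example, the unbounded choice $K=(|w|^2-|\tilde w|^2)z$ measures the covariance between a producer's output variability and its average output. Inefficiency makes this covariance negative, and contrasts cannot observe it.

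Let $\mathcal K$ be the closure of the functions $\psi_K$ in the $L^2$ space defined by $E_G$, and let $\Pi$ be the orthogonal projection onto $\mathcal K$. Define
$$
\mathcal I(G)=E_G\{(\Pi S)(\Pi S)'\},\qquad\text{so that}\qquad a'\mathcal I(G)a=\sup_K E_G(2\psi_K\,a'S-\psi_K^2).\tag{3}
$$
The coordinates of $s$ belong to $\mathcal K$ by Lemma 1, and they are orthogonal to $S-s$. Hence
$$
a'\{\mathcal I(G)-\mathcal J\}a=\|\Pi\,a'(S-s)\|^2\ge0 .\tag{4}
$$

## 3 Estimation and efficiency

### 3.1 An estimator that is valid for all effects

List the sines and cosines of linear forms in $(x,w,\tilde w,z)$ with rational coefficients. Antisymmetrize the $j$th function in $(w,\tilde w)$, and rescale it so that it and its first two derivatives are bounded by $2^{-j}$. Call the result $K_j$.

Choose $k_N\to\infty$ and $\lambda=\lambda_N\to0$ with $\lambda_N\ge N^{-1/8}$. Let $g_i(\theta)$ stack the contrast score and $\psi_{K_1},\dots,\psi_{K_{k_N}}$ for producer $i$, and let $\bar g$ be the sample average. Put
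$$
\hat D=-\partial_\theta\bar g(\tilde\theta),\qquad \hat\Sigma=\frac1N\sum_i g_i(\tilde\theta)g_i(\tilde\theta)',\qquad \hat H=\hat D'(\hat\Sigma+\lambda I)^{-1}\hat D,
$$
$$
\hat B=\hat H^{-1}\hat D'(\hat\Sigma+\lambda I)^{-1},\qquad \hat\theta=\tilde\theta+\hat B\bar g(\tilde\theta),\qquad \hat V=\hat B\hat\Sigma\hat B'.\tag{5}
$$
The procedure estimates neither the effects nor their distribution. It may be defined arbitrarily on the event, of vanishing probability, where (5) is undefined.

**Theorem 1 (Validity and dominance).** *Let Assumptions 1 and 2 hold, let $\theta_N\to\theta$, and let the empirical input distributions tend to $G_X$. Let the effects be any triangular array of real numbers. There are nonrandom matrices $V_N$ with the following properties.*

1. *$\hat V-V_N\to_p0$ and $\hat V^{-1/2}\sqrt N(\hat\theta-\theta_N)\Rightarrow N(0,I)$.*
2. *For every $c$, $\limsup_N c'V_Nc\le c'\mathcal J^{-1}c$.*
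3. *If $G_N\Rightarrow G$, then $\limsup_N c'V_Nc\le c'\mathcal I(G)^{-1}c$ for every $c$.*

The proof is in Appendix A.3. Since the array is arbitrary, Wald intervals have correct asymptotic coverage uniformly over $(\alpha_1,\dots,\alpha_N)\in\mathbb R^N$.

### 3.2 The efficiency bound

Let $\ell$ be a bounded, continuous, nonconstant loss that is even and nondecreasing on $[0,\infty)$. Write $L(v)$ for its expectation under $N(0,v)$, which is strictly increasing in $v$. Fix $c\ne0$. The local risk of an estimator $\hat\chi$ of $c'\theta$ is
$$
\mathcal R(\hat\chi;\theta,G)=\lim_{r\downarrow0}\ \limsup_{N\to\infty}\ \sup\ E\,\ell\{\sqrt N(\hat\chi-c'\vartheta)\}.
$$
The supremum is over true values $\vartheta$ within $r$ of $\theta$ and over arrays $(x_i,\alpha_i)$ with $G_N$ within $r$ of $G$, in any metric for weak convergence.

**Theorem 2 (Exact local minimax risk).** *Let Assumptions 1 and 2 hold, and let $G$ be any distribution with input marginal $G_X$.*

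1. *Every estimator satisfies $\mathcal R(\hat\chi;\theta,G)\ge L\{c'\mathcal I(G)^{-1}c\}$.*
2. *The estimator $c'\hat\theta$ attains this bound.*
3. *Every estimator that uses the outputs only through $w_1,\dots,w_N$ satisfies $\mathcal R(\hat\chi;\theta,G)\ge L(c'\mathcal J^{-1}c)$.*

The proof is in Appendix A.4. The effects may be discrete, heavy tailed, or functions of the inputs. The competitors in part 1 need not be regular and may be designed for the particular $G$.

### 3.3 When elimination loses information

**Theorem 3 (Strict loss).** *Let $T\ge2$, and let $G$ be any distribution with input marginal $G_X$.*

1. *Suppose Assumptions 1 and 2 hold with $\theta=(\beta,\sigma)$ and $e_i=Z(x_i)\beta+\varepsilon_i$. Suppose the $\varepsilon_{it}$ are independent with a common, continuously differentiable density that is indexed by $\sigma$ and has an exponential moment. If this density is not Gaussian, then $c'\mathcal I(G)^{-1}c<c'\mathcal J^{-1}c$ for every nonzero $c=(c_\beta,0)$. For the family $N(0,\sigma^2)$, $\mathcal I(G)=\mathcal J$.*
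2. *In the baseline model, $\mathcal I(G)-\mathcal J$ is positive definite.*

The proof is in Appendix A.5. In the baseline model, the contrast likelihood is therefore asymptotically inadmissible. Estimator (5) is never worse. By passing to subsequences, it is strictly better whenever the empirical distributions of the effects are tight.

**Proposition 3 (Size of the loss).** *In the baseline model, fix $\beta$, $\omega^2=\operatorname{Var}(\varepsilon_{it})$, and $G$ with $E_G\alpha^2<\infty$. Put $\nu=\omega^2/\{\omega^2+T\,E_G\operatorname{Var}(\alpha\mid x)\}$. If $c$ selects $\sigma_u$, then*
$$
\liminf_{\sigma_u\downarrow0}\frac{c'\mathcal J^{-1}c}{c'\mathcal I(G)^{-1}c}\ \ge\ 1+\frac{3\nu}{T-2},
$$
*where the right side is infinite for $T=2$.*

The proof is in Appendix A.6. Only the heterogeneity left unexplained by the inputs reduces this bound.

## 4 Unknown frontiers and two-period panels

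### 4.1 A nonparametric frontier

Return to (1) with unknown $f$ and positive scales $\theta=(\sigma_u,\sigma_v)$. Put $\mu_i=(\gamma_t+f(x_{it}))_{t\le T}$, under any normalization of the common level. We use cross-fitting, as in Chernozhukov et al. (2018).

**Assumption 3 (First-stage accuracy).** The producers are divided into two groups. The estimate $\hat\mu_i$ uses outputs only from the group that does not contain $i$. The errors $|\hat\mu_i-\mu_i|$ are bounded by a constant, and $N^{-1}\sum_i|\hat\mu_i-\mu_i|^2=O_p(N^{-1/2-c_0})$ for some $c_0>0$.

A first stage based on contrasts has a distribution free of the effects. In this subsection, $(W,M)$, $p$, $q$, $\mathcal J$ and $\mathcal I(G)$ refer to $e_i=\varepsilon_i$, which is the model with a known frontier. Let $\bar\zeta(w)=-\nabla_w\log q_\theta(w)$.

**Theorem 4 (Unknown frontier).** *In model (1), fix positive scales, let the empirical input distributions tend to $G_X$, and let the effects be arbitrary. Suppose Assumption 3 holds, and take $\lambda_N=1/\log N$.*

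1. *Apply (5) to $y_i-\hat\mu_i$, with each $\psi_{K_j}$ averaged over permutations of the coordinates of this vector. Obtain $\tilde\theta$ from the second and fourth cumulants of its first difference. Then all conclusions of Theorem 1 hold for $(\sigma_u,\sigma_v)$.*
2. *Suppose an estimator of a scalar $\chi_N$ satisfies*
$$
\sqrt N(\hat\chi-\chi_N)=N^{-1/2}\sum_i\varphi_i+o_p(1),\qquad \varphi_i=b(x_i)'\bar\zeta(W_i),
$$
*with $b$ continuous and limiting variance $v>0$. Suppose estimates $\hat\varphi_i$ satisfy $N^{-1}\sum_i(\hat\varphi_i-\varphi_i)^2=O_p(N^{-c_0})$. Then the corrected estimator (A.8) is asymptotically centered and normal, with normalized variance $v_N$ satisfying $\limsup v_N\le v$. The inequality is strict if $G_N$ converges weakly to a probability distribution.*

The proof is in Appendix A.7. Part 1 reaches the bound that applies when the frontier is known. The influence function in part 2 has the form of a contrast score for the frontier. This is the form taken by a contrast-efficient estimator of a smooth functional such as average returns to scale.

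### 4.2 Two periods near full efficiency

Take the linear frontier of the baseline model with $T=2$, but allow $\sigma_u=0$. Restrict the parameters to
$$
|\beta|\le\bar\beta,\qquad 0\le\sigma_u\le\bar u,\qquad \underline v\le\sigma_v\le\bar v,
$$
with known positive bounds and $\underline v<\bar v$. Assume that the smallest eigenvalue of $N^{-1}\sum_iZ(x_i)'C_2C_2'Z(x_i)$ is bounded away from zero. Define
$$
\tau(\alpha)^2=\frac1N\sum_i(\alpha_i-\bar\alpha)^2,\qquad r_N(\tau)=\min\{N^{-1/4},(\tau^2/N)^{1/3}\}.
$$

**Theorem 5 (Two-period rates).** *Under these conditions, the following statements hold.*

1. *For each $\epsilon\in(0,1)$, there are an interval for $\sigma_u^2$ and a constant $C$ such that, for all parameters and all $\alpha\in\mathbb R^N$, coverage is at least $1-\epsilon$. With probability at least $1-\epsilon$, the length is at most $Cr_N\{1+\tau(\alpha)\}$.*
2. *There is $c_1>0$ such that every estimator and every sequence $\tau_N\ge1$ satisfy*
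$$
\liminf_N\ \sup_{\theta,\ \tau(\alpha)\le\tau_N}P\{|\hat\sigma_u^2-\sigma_u^2|\ge c_1r_N(\tau_N)\}\ge1/3 .
$$

The proof is in Appendix A.8. The efficiency gaps of Zhang (2026b) are locally proportional to $\sigma_u^2$, and that paper notes that levels may help at particular intercept values. Theorem 5 shows that they improve the rate for $\sigma_u^2$ simultaneously at all intercepts with $\tau(\alpha)=o(N^{1/8})$, with no loss of coverage elsewhere.

## 5 Conclusion

In regular short-panel frontier models, inference that is valid for arbitrary fixed effects can be more precise than the contrast likelihood. Moments built from a simulated history retain that validity and attain the efficiency bound. With two periods and little inefficiency, levels also improve the rate of convergence.

The results require a correctly specified error distribution. For functionals of a nonparametric frontier, we prove strict improvement but not optimality. We report no simulations, and the choice of kernels and penalty in moderate samples remains to be studied.

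## Appendix A Proofs

The constant $C$ may change from line to line. For a function $u(x,w,m)$, we write $u_w=u(x,w,\cdot)$. Convolutions and Fourier transforms act on the level coordinate.

### A.1 Proof of Proposition 1

**Step 1 (Describe the error density).** Reparameterize the scales by $b=(\sigma_u^2+\sigma_v^2)^{-1}$ and $k=\sqrt b\,\sigma_u/\sigma_v$. The error density is $e^{-\rho}$, where
$$
\rho(z)=\text{constant}+bz^2/2-\log\Phi(-kz).
$$
The normal hazard $R(z)=\phi(z)/\Phi(-z)$ satisfies $R'=R(R-z)\in(0,1)$ and $|R(z)-z_+|\le C/(1+|z|)$. Therefore
$$
b\le\rho''\le b+k^2,\qquad \rho'(z)=bz+k^2z_++O(1).\tag{A.1}
$$

**Step 2 (Verify Assumption 1).** By (A.1), the conditional density of $M$ given $W=w$ is at most $C\exp\{-Tb(m-m_0)^2/2\}$, where the mode $m_0$ is $O(1+|w|)$. Its moments about the mode are bounded, and its variance is bounded away from zero, uniformly in $w$.

All derivatives of $\log p_\theta$ in $(\theta,w)$ are polynomially bounded. Those of $\log q_\theta$ are polynomials in conditional moments of these derivatives, so they are also polynomially bounded. The density has a Gaussian envelope on compact parameter sets.

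If the Fourier condition failed at $\xi$, the characteristic function of $\varepsilon_i$ would vanish at $(t,\xi-t,0,\dots,0)$ for every $t$. This is impossible, because the characteristic function of one error is entire and has isolated zeros.

**Step 3 (Verify Assumption 2).** Least squares on the contrasts estimates $\beta$ at rate $N^{-1/2}$. As in Nie, Pan and Zhang (2026), the second and fourth cumulants of $\varepsilon_{i2}-\varepsilon_{i1}$ are
$$
2\{\sigma_v^2+(1-2/\pi)\sigma_u^2\},\qquad 2c_4\sigma_u^4,\qquad c_4=8(\pi-3)/\pi^2 .
$$
This map has a smooth inverse at positive scales, so residual cumulants give the remaining coordinates of $\tilde\theta$. If $a'\mathcal Ja=0$, the conditional contrast means and these cumulants have zero derivative in direction $a$. This forces $a=0$. ∎

### A.2 Completeness of the simulated moments

**Lemma 1 (Approximation and orthogonality).**

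1. *The span of the $\psi_{K_j}$ is dense in $\mathcal K$. The space $\mathcal K$ contains $\psi_K$ for every square-integrable antisymmetric $K$, and it contains the coordinates of $s$.*
2. *Let $u$ be integrable under $G_X(dx)\,dw\,dm$. Then $\int\psi_Ku=0$ for all kernels if and only if $u_w*p_{\tilde w}=u_{\tilde w}*p_w$ for almost all $(x,w,\tilde w)$.*

*Proof.* Trigonometric polynomials with rational frequencies are dense in $L^2$ of any finite measure. The law of $(x,W,\tilde W,\alpha+M+\tilde M)$ is invariant under exchange of $W$ and $\tilde W$, so antisymmetrization is an orthogonal projection. The map $K\mapsto\psi_K$ is a conditional expectation and hence a contraction. This gives part 1, with $K=s(w)-s(\tilde w)$ for its last assertion.

For part 2, Fubini's theorem gives
$$
\int\psi_Ku=\int K(x,w,\tilde w,z)\,(u_w*p_{\tilde w})(z)\,dz\,dw\,d\tilde w\,G_X(dx).
$$
An integrable function annihilates all bounded antisymmetric functions exactly when it is symmetric. ∎

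We use Beurling's form of Wiener's Tauberian theorem (see Reiter and Stegeman, 2000). If the Fourier transforms of a family in $L^1(\mathbb R,(1+|t|)dt)$ have no common real zero, then the translates of the family span a dense subspace.

**Lemma 2 (Completeness).** *Let Assumption 1 hold. Suppose that $\alpha$ has a conditional density under $G$ satisfying*
$$
g_x(\alpha+t)\le C(1+t^2)g_x(\alpha)\quad\text{for all }\alpha,t.\tag{A.2}
$$
*If a square-integrable function $h(x,w,m)$ of the observations has $E_G(h\mid x,\alpha)=0$ and is orthogonal to $\mathcal K$, then $h=0$.*

*Proof.* **Step 1 (Introduce an autocorrelation).** Fix $x$ outside a null set and suppress it. The observed density is $r_w=p_w*g$, and (A.2) gives $r(w,m+t)\le C(1+t^2)r(w,m)$. Translation of $m$ by $t$ therefore has norm at most $C(1+|t|)$ on $L^2(r)$. It is strongly continuous, by approximation with continuous functions of compact support. Put $u=hr$ and
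$$
A(t)=\iint h(w,m+t)\,u(w,m)\,dm\,dw .
$$
Then $A$ is continuous, $A(0)=\|h\|^2$, and $|A(t)|\le C(1+|t|)\|h\|^2$. The bound also holds with absolute values inside the integral.

**Step 2 (Exchange the convolution factors).** Let
$$
a_0(\alpha)=\iint h(w,\alpha+m)p(w,m)\,dm\,dw .
$$
Since $g>0$, the hypothesis gives $a_0=0$ almost everywhere. By Lemma 1, for each $t$ and almost every $\tilde w$,
$$
\begin{aligned}
\int A(t+z)p_{\tilde w}(z)\,dz&=\iint h(w,t+z)(u_w*p_{\tilde w})(z)\,dz\,dw\\
&=\iint h(w,t+z)(p_w*u_{\tilde w})(z)\,dz\,dw
=\int a_0(t+z)u_{\tilde w}(z)\,dz=0 .
\end{aligned}\tag{A.3}
$$

**Step 3 (Justify the changes of order).** The first equality follows from Step 1 and $E|M|<\infty$. For the third, define $a_1$ like $a_0$, with $|h|$ in place of $h$. Jensen's inequality gives $\int a_1^2g\le\|h\|^2$. The marginal density of the observed level is $E\,g(z-M)\le Cg(z)$, because $EM^2<\infty$. By the Cauchy–Schwarz inequality and (A.2),
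$$
\iint a_1(t+z)|u(\tilde w,z)|\,dz\,d\tilde w\le C\|h\|\Big\{\int a_1(t+z)^2g(z)\,dz\Big\}^{1/2}<\infty .
$$

**Step 4 (Apply the Tauberian theorem).** Outside one null set of $\tilde w$, the left side of (A.3) vanishes for all rational $t$, and then for all $t$ by continuity. By Assumption 1, the transforms of the remaining $p_{\tilde w}$ have no common real zero. Thus $A$ is a continuous functional on $L^1((1+|t|)dt)$ that vanishes on a dense subspace. It follows that $A=0$ and $\|h\|^2=A(0)=0$. ∎

### A.3 Proof of Theorem 1

**Step 1 (Bound the moments uniformly).** Near $\theta$, the Euclidean norms of $g_i$ and its first two $\theta$-derivatives are at most $CF(W_i,M_i)$. For the contrast score, this is Assumption 1. For the other coordinates, differentiate $p_\theta$ in (2) and use $|K_j|\le2^{-j}$. The constant depends on neither $k_N$ nor the effects.

At $\theta_N$ we have $Eg_i=0$, and differentiating this identity gives $-E\partial_\theta g_i=E(g_iS_i')$. Define
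$$
D=N^{-1}\sum_iE(g_iS_i'),\qquad \Sigma=N^{-1}\sum_iE(g_ig_i'),
$$
and define $H$, $B$ and $V_N$ from them as in (5). Chebyshev's inequality in Frobenius norm and the mean value theorem give
$$
|\bar g(\theta_N)|+\|\hat D-D\|+\|\hat\Sigma-\Sigma\|=O_p(N^{-1/2}).
$$

**Step 2 (Compare information matrices).** For every $a$,
$$
a'Ha=\sup_b\{2b'Da-b'\Sigma b-\lambda|b|^2\}.\tag{A.4}
$$
The right side is at most $N^{-1}\sum_iE(a'S_i)^2$, so $H$ is bounded. Taking $b=(a,0)$ shows that every limit point of $H$ dominates $\mathcal J$.

Suppose $G_N\Rightarrow G$. Each entry of $E(g_iS_i')$ and $E(g_ig_i')$ is a bounded continuous function of $(\theta_N,x_i,\alpha_i)$. For fixed $b$ with finitely many nonzero entries, the expression in (A.4) therefore tends to $E_G\{2(b'g)(a'S)-(b'g)^2\}$. By Lemma 1, every limit point of $H$ dominates $\mathcal I(G)$.

Since $V_N+\lambda BB'=H^{-1}$, parts 2 and 3 follow. The same identity gives $\|B\|\le C\lambda^{-1/2}$.

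**Step 3 (Linearize the estimator).** Regularized inverses have norm at most $\lambda^{-1}$. The resolvent identity yields
$$
\|\hat H-H\|=O_p(\lambda^{-2}N^{-1/2}),\quad \|\hat B-B\|=O_p(\lambda^{-3}N^{-1/2}),\quad \|\hat V-V_N\|=O_p(\lambda^{-7/2}N^{-1/2}).
$$
All three terms vanish. Taylor's theorem gives $\bar g(\theta_N)=\bar g(\tilde\theta)+\hat D(\tilde\theta-\theta_N)+O_p(N^{-1})$. Because $\hat B\hat D=I$,
$$
\sqrt N(\hat\theta-\theta_N)=N^{-1/2}\sum_iBg_i(\theta_N)+o_p(1).
$$

**Step 4 (Apply the central limit theorem).** For a unit vector $c$, the Cauchy–Schwarz inequality gives $1=c'BDc\le C(c'V_Nc)^{1/2}$. Thus the eigenvalues of $V_N$ are bounded below. Also $N^{-2}\sum_iE|Bg_i|^4\le C/(N\lambda^2)\to0$. Lyapunov's theorem proves part 1. ∎

### A.4 Proof of Theorem 2

**Step 1 (Smooth the effects without adding information).** Let $G^\eta$ be the law of $(x,\alpha+\eta U)$, where $U$ is an independent standard Cauchy variable. It satisfies (A.2), and $G^\eta\Rightarrow G$ as $\eta\downarrow0$. Translating the last argument of a kernel gives another kernel. Conditioning on $U$ in (3) therefore shows that $\mathcal I(G^\eta)\preceq\mathcal I(G)$.

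**Step 2 (Decompose the score).** Work under $G^\eta$. Let $\mathcal T$ be the closure of the functions $E\{b(x,\alpha)\mid x,y\}$ with $b$ bounded. An observable $h$ is orthogonal to $\mathcal T$ exactly when $E(h\mid x,\alpha)=0$. Proposition 2 and Lemma 2 show that $\mathcal K$ and $\mathcal T$ are orthogonal complements among square-integrable observables.

Put $a=\mathcal I(G)^{-1}c$ and $v=c'a=a'\mathcal I(G)a$. There is consequently a bounded $b$ such that
$$
i_\eta:=\|E(a'S-b\mid x,y)\|^2\le a'\mathcal I(G^\eta)a+\eta\le v+\eta .
$$
Centering $b$ can only reduce this norm, so take $Eb=0$. Projection onto $\mathcal K$ also gives $i_\eta\ge a'\mathcal Ja>0$.

**Step 3 (Construct a submodel).** For small $t$, take the parameter $\theta+ta$ and draw the $(x_i,\alpha_i)$ independently from $(1-tb)\,dG^\eta$. By Assumption 1, the model for $(x,\alpha,y)$ is differentiable in quadratic mean with score $a'S-b$. Omitting $\alpha$ preserves this property and replaces the score by its conditional expectation (Le Cam and Yang, 1988). The observed information is therefore $i_\eta$, and the target has derivative $v$.

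The Hájek–Le Cam theorem (van der Vaart, 1998, Theorem 8.11) gives, for any estimator,
$$
\sup_{\mathcal H\text{ finite}}\ \liminf_N\ \max_{h\in\mathcal H}E_{t=h/\sqrt N}\,\ell\{\sqrt N(\hat\chi-c'\theta-tv)\}\ \ge\ L(v^2/i_\eta)\ \ge\ L\{v^2/(v+\eta)\}.
$$

**Step 4 (Return to nonrandom effects).** These risks are averages of risks at nonrandom arrays. For fixed $r$ and small $\eta$, $G_N$ lies within $r$ of $G$ with probability tending to one. The loss is bounded, so the remaining arrays contribute $o(1)$. Letting $\eta\downarrow0$ and then $r\downarrow0$ proves part 1.

For part 3, repeat Steps 3 and 4 with $G$ fixed, $b=0$, $a=\mathcal J^{-1}c$, and observations reduced to $(x,w)$. Their score is $a's$.

For part 2, choose sample sizes, parameters and arrays whose risks tend to $\mathcal R(c'\hat\theta;\theta,G)$ while $\theta_N\to\theta$ and $G_N\Rightarrow G$. Theorem 1 bounds this limit by $L(v)$. ∎

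### A.5 Proof of Theorem 3

**Step 1 (Characterize a direction with no loss).** Suppose $a'\{\mathcal I(G)-\mathcal J\}a=0$, and put $u=a'(S-s)p$. Let $G_x$ be the conditional law of $\alpha$. By (4) and Lemma 1, the supposition is equivalent to
$$
(u_w*p_{\tilde w}-u_{\tilde w}*p_w)*G_x=0
$$
almost everywhere. The characteristic function of $G_x$ is nonzero near the origin, so
$$
\hat u_w(\xi)\hat p_{\tilde w}(\xi)=\hat u_{\tilde w}(\xi)\hat p_w(\xi)\quad\text{for }\xi\text{ near }0.\tag{A.5}
$$
Since $\hat u_w(0)=0$, differentiation at zero shows that
$$
\operatorname{Cov}(M,a'S\mid x,W=w)\ \text{does not depend on }w.\tag{A.6}
$$
From now on, translate the coordinates so that $(w,m)$ describes $\varepsilon$.

**Step 2 (Treat the slopes).** Write the error density as $e^{-\rho}$ and put $\delta=Z(x)a_\beta$. Then $a'S$ is $\sum_t\delta_t\rho'(\varepsilon_t)$ plus a symmetric function of the errors. Suppose $a_\beta\ne0$. Since $\mathcal J$ is positive definite, two coordinates of $\delta$ differ on a set of inputs of positive probability. Call them 1 and 2.

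Exchanging these periods preserves $p$ and $m$. Subtract (A.5) from its exchanged version. The transform of
$$
(\delta_1-\delta_2)\{\rho'(\varepsilon_1)-\rho'(\varepsilon_2)-k_0(w)\}\,p(w,m)
$$
then vanishes near zero, for some function $k_0$. For almost every $w$, this expression has an exponential moment in $m$, by the Cauchy–Schwarz inequality. Analyticity of its transform implies that it is zero.

By continuity, $\rho'(z+t)-\rho'(z'+t)$ does not depend on $t$. Hence $\rho'$ is affine and the errors are Gaussian. For non-Gaussian errors, the loss is therefore strict whenever $a_\beta\ne0$.

For nonzero $c=(c_\beta,0)$, take $a=\mathcal I(G)^{-1}c$. Then $c'a>0$, so $a_\beta\ne0$ and
$$
c'\mathcal I(G)^{-1}c=2c'a-a'\mathcal I(G)a<2c'a-a'\mathcal Ja\le c'\mathcal J^{-1}c .
$$
In the Gaussian family, $M$ is independent of $W$ and $S-s$ depends only on $(x,M)$. Thus $u_w*p_{\tilde w}$ is symmetric for every $a$, and there is no loss. This proves part 1.

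**Step 3 (Condition on one extreme contrast).** In the baseline model, it remains to exclude directions $(\dot b,\dot k)$ that change only the scales. Condition on $\varepsilon=(z+r,z,\dots,z)$ with $r$ given, so that $M=z+r/T$. By (A.1), the conditional mode of $z$ is $-\pi_\pm r+O(1)$ as $r\to\pm\infty$, where
$$
\pi_+=\frac{b+k^2}{Tb+k^2}>\frac1T>\pi_-=\frac{b}{Tb+(T-1)k^2}.
$$
The moment bounds in Appendix A.1 give
$$
m_*(r):=E(M\mid r)=(1/T-\pi_\pm)r+O(1).\tag{A.7}
$$

Up to a bounded term, the score is
$$
h(z+r)+(T-1)h(z),\qquad h(z)=-\dot bz^2/2-k\dot kz_+^2 .
$$
Since $h'$ is Lipschitz, expansion at $-\pi_+r$ gives, as $r\to\infty$,
$$
\operatorname{Cov}(M,a'S\mid r)=r\operatorname{Var}(M\mid r)\,\frac{(T-1)k(k\dot b-2b\dot k)}{Tb+k^2}+O(1).
$$
The conditional variance is bounded below, and (A.6) holds everywhere by continuity. Hence $k\dot b=2b\dot k$.

**Step 4 (Exclude a common rescaling).** This last equation describes multiplication of both scales by a common factor $t$. The conditional mean then becomes $t\,m_*(r/t)$. If the direction is nonzero, (A.6) makes $m_*(r)-rm_*'(r)$ constant. The smooth function $m_*$ must then be affine, which contradicts the unequal slopes in (A.7). Thus $a=0$. ∎

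### A.6 Proof of Proposition 3

Normalize $\omega=1$ and center the errors. Each error is $\sqrt{1-r^2}\,U+rA$, where $U$ is standard normal, $-A$ is an independent standardized half-normal variable, and $r^2=(1-2/\pi)\sigma_u^2$. The third cumulant is
$$
\kappa=r^3EA^3=-c_3\sigma_u^3,\qquad c_3=\sqrt{2/\pi}\,(4/\pi-1).
$$
Let $H_j$ be the probabilists' Hermite polynomials.

**Lemma 3 (Expansion near full efficiency).** *Let $\Lambda_r$ be the density of the centered error vector relative to $N(0,I_T)$. In $L^4$ of this Gaussian law, $1/\Lambda_r$ is bounded as $r\downarrow0$, and*
$$
\Lambda_r=1+\frac\kappa6\sum_tH_3(\varepsilon_t)+O(r^4),\qquad \partial_\kappa\Lambda_r=\frac16\sum_tH_3(\varepsilon_t)+O(r).
$$

*Proof.* The density ratio for one coordinate is
$$
E\Big[(1-r^2)^{-1/2}\exp\Big\{\frac{2rAz-r^2(z^2+A^2)}{2(1-r^2)}\Big\}\Big].
$$
The variable $A$ is sub-Gaussian. For small $r$, this ratio and its first four $r$-derivatives are therefore bounded by $Ce^{z^2/20}$. Restricting to $|A|\le1$ gives the same bound for its reciprocal. By Mehler's formula, its $j$th derivative at zero is $H_j(z)EH_j(A)$, which vanishes for $j=1,2$. Apply Taylor's theorem to the product over periods. ∎

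**Step 1 (Find the limiting contrast information).** Let $E_0$ denote Gaussian expectation, and put $\ddot\varepsilon_t=\varepsilon_t-\bar\varepsilon$ and $A_1=\sum_t\ddot\varepsilon_t^3$. Then
$$
E_0\Big\{\sum_tH_3(\varepsilon_t)\Bigm| W\Big\}=A_1,\qquad E_0A_1^2=6(T-1)(T-2)/T .
$$
With $\beta$ and $\omega$ fixed, the contrast information for $\kappa$ is
$$
j_\kappa=E_0\frac{\{E_0(\partial_\kappa\Lambda_r\mid W)\}^2}{E_0(\Lambda_r\mid W)}\longrightarrow\frac{(T-1)(T-2)}{6T}.
$$
Indeed, the numerator converges in $L^2$. The reciprocal of the denominator converges in probability and is bounded in $L^4$ by Jensen's inequality. Also $\nabla\kappa'\mathcal J^{-1}\nabla\kappa\ge1/j_\kappa$.

**Step 2 (Add a level moment).** Put $z=\alpha-E(\alpha\mid x)+\bar\varepsilon$, which is the observed level minus a function of $x$. Let $Q=\sum_t\ddot\varepsilon_t^2$ and $A_2=(Q-T+1)z$. Direct calculation gives $EA_1=\kappa(T-1)(T-2)/T$ and $EA_2=\kappa(T-1)/T$. Define
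$$
\varphi=\frac{T(A_1+3\nu A_2)}{(T-1)(T-2+3\nu)}-\kappa .
$$
Apply Lemma 1 to $A_1-\tilde A_1$ and $(Q-\tilde Q)(z+\bar{\tilde\varepsilon})$, where tildes refer to the simulated history. It gives $\varphi\in\mathcal K$.

Hold $\varphi$ fixed as a function of the data and perturb $\theta$. A shift in the within residuals has no first-order effect on its mean, by symmetry across periods. Changes in $\omega$ and in the mean level have none either, because $E(z\mid x)=0$ and $EQ=T-1$. Thus $E_G(\varphi S)=\nabla\kappa$, and the Cauchy–Schwarz inequality gives $\nabla\kappa'\mathcal I(G)^{-1}\nabla\kappa\le E_G\varphi^2$.

**Step 3 (Compare the variances).** In the Gaussian limit, $A_1$ and $A_2$ are uncorrelated and $EA_2^2=2(T-1)/(T\nu)$. Hence
$$
E_G\varphi^2\longrightarrow\frac{6T}{(T-1)(T-2+3\nu)} .
$$
Combine this limit with Step 1. The variance ratio is the same for $\kappa$ and $\sigma_u$, since each is a function of the other alone. ∎

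### A.7 Proof of Theorem 4

**Step 1 (Control the first-stage error).** Put $\Delta_i=\mu_i-\hat\mu_i$ and $\delta_N^2=N^{-1}\sum_i|\Delta_i|^2$. Consider a vector function $g(x,y;\theta)$ whose derivatives in $(y,\theta)$ through order two are bounded in norm by a polynomial in $|C_T'y|$. Suppose that, for all $x$ and $\alpha$, the map
$$
\Delta\mapsto E\,g(x,\alpha\mathbf 1_T+\varepsilon+\Delta;\theta)
$$
vanishes at zero together with its gradient.

Given the other group, inserting $\Delta_i$ changes the independent summands by terms with means $O(|\Delta_i|^2)$ and variances $O(|\Delta_i|^2)$. The average of $g$ therefore changes by $O_p(\delta_N^2+N^{-1/2}\delta_N)$. Averages of $\partial_\theta g$ and $gg'$ change by $O_p(\delta_N)$, by the Cauchy–Schwarz inequality.

**Step 2 (Treat the scales).** Averaging $\psi_K$ over permutations gives another function of the form (2), because the simulated errors are exchangeable. The scale score is symmetric. Averaging therefore preserves $E_G(\psi_KS)$ and does not increase $E_G\psi_K^2$, so the supremum in (3) is unchanged.

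For the averaged moments and the contrast score, the map in Step 1 is symmetric in $\Delta$ and vanishes along $\mathbf 1_T$. Its gradient at zero is thus zero. Step 1 also applies to the centered second and fourth powers of a difference, whose law is symmetric. Hence $\tilde\theta-\theta=O_p(N^{-1/2})$.

Now repeat Appendix A.3. Each new remainder is a negative power of $N$ times a power of $\lambda^{-1}=\log N$. This proves part 1.

**Step 3 (Construct moments insensitive to the frontier).** Put $\zeta=-\nabla_w\log p(W,M)$, so that $E(\zeta\mid W)=\bar\zeta$. Take bounded $(T-1)\times(T-1)$ matrix kernels satisfying $\mathbf K(x,w,\tilde w,z)'=-\mathbf K(x,\tilde w,w,z)$. Let $O_\pi$ be the orthogonal action of a permutation $\pi$ on contrasts. Define
$$
\Psi^0(x,y)=E\{\mathbf K(x,w,\tilde W,m+\tilde M)\tilde\zeta\},\qquad \Psi(x,y)=\frac1{T!}\sum_\pi O_\pi'\Psi^0(x,\pi y),
$$
where the expectation is over the simulated history.

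Fix $(x,\alpha)$. The vector $E\Psi$ is fixed by every $O_\pi$ and is therefore zero. This remains true whatever scales are used to compute $\Psi$. The matrices $E(\Psi\zeta')$ and $E(\Psi\bar\zeta')$ commute with every $O_\pi$, so they are multiples of the identity. Their traces are $E(\zeta'\mathbf K\tilde\zeta)$ and $E(\bar\zeta'\mathbf K\tilde\zeta)$. The first trace is zero by exchange of the two histories. Thus $\Psi$ satisfies the gradient condition in Step 1, and $E\partial_\theta\Psi=0$.

**Step 4 (Correct the estimator).** Build a sequence $\mathbf K_j$ as in Section 3.1, using elementary matrices times trigonometric functions. Let $h_i$ stack the first $k_N$ resulting functions $\Psi$ at $(x_i,y_i-\mu_i;\theta)$. Let $\hat h_i$ use $\hat\mu_i$ and $\tilde\theta$ instead. Set
$$
\check\chi=\hat\chi-\hat a'\frac1N\sum_i\hat h_i,\qquad \hat a=\Big(\frac1N\sum_i\hat h_i\hat h_i'+\lambda I\Big)^{-1}\frac1N\sum_i\hat h_i\hat\varphi_i .\tag{A.8}
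$$
Let $a_N$ minimize $N^{-1}\sum_iE(\varphi_i-a'h_i)^2+\lambda|a|^2$, so that $|a_N|\le C\lambda^{-1/2}$. By Steps 1 and 3, both $\hat a-a_N$ and $N^{-1/2}\sum_i(\hat h_i-h_i)$ vanish at polynomial rates. Hence
$$
\sqrt N(\check\chi-\chi_N)=N^{-1/2}\sum_i(\varphi_i-a_N'h_i)+o_p(1).
$$
Lyapunov's theorem gives the normal approximation. The variance $v_N$ is at most the minimized criterion, and the choice $a=0$ gives $\limsup v_N\le v$.

**Step 5 (Prove strict improvement).** Suppose $G_N\Rightarrow G$. It suffices to find one coordinate of one $\Psi$ that is correlated with $\varphi$ under $G$. If there is none, Step 3 and approximation give $E_G\{b(x)\,\bar\zeta'\mathbf K\tilde\zeta\}=0$ for all matrix kernels. For almost every $x$ with $b(x)\ne0$, the argument leading to (A.5) gives
$$
\widehat{(\bar\zeta p)}_w(\xi)\,\widehat{(\zeta p)}_{\tilde w}(\xi)'=\widehat{(\zeta p)}_w(\xi)\,\widehat{(\bar\zeta p)}_{\tilde w}(\xi)'
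$$
near zero. Differentiation at zero yields
$$
\bar\zeta(w)\Gamma(\tilde w)'=\Gamma(w)\bar\zeta(\tilde w)',\qquad \Gamma(w)=\operatorname{Cov}(\zeta,M\mid W=w).
$$
The function $\Gamma$ is bounded by (A.1), whereas $\bar\zeta$ is unbounded because $q$ has Gaussian tails. Therefore $\Gamma=0$. But $\Gamma(w)=-\nabla_wE(M\mid W=w)$, and (A.7) shows that this conditional mean is not constant. ∎

### A.8 Proof of Theorem 5

**Step 1 (Estimate two cumulants).** All stochastic bounds in Steps 1 and 2 are uniform in $N$, $\theta$ and $\alpha$. Let $d_i=\varepsilon_{i2}-\varepsilon_{i1}$, and let $\hat d_i$ be the least squares residual from the differenced equation. Then $\max_i|\hat d_i-d_i|=O_p(N^{-1/2})$. Define $\hat\tau=\tau(m_1,\dots,m_N)$ and
$$
\hat\kappa_3=\frac1N\sum_i\hat d_i^2(m_i-\bar m),\qquad \hat\kappa_4=\frac1{2N}\sum_i\hat d_i^4-\frac32\Big(\frac1N\sum_i\hat d_i^2\Big)^2 .
$$
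The triangle inequality gives $|\hat\tau-\tau(\alpha)|=O_p(1)$. Chebyshev's inequality gives $\hat\kappa_4=c_4\sigma_u^4+O_p(N^{-1/2})$.

By the Cauchy–Schwarz inequality, replacing $\hat d_i$ by $d_i$ changes $\hat\kappa_3$ by $O_p(\hat\tau N^{-1/2})$. Write $m_i=a_i+n_i$ with $a_i=Em_i$. The average of $d_i^2(a_i-\bar a)$ has mean zero and standard deviation at most $C\{1+\tau(\alpha)\}N^{-1/2}$. The average of $d_i^2(n_i-\bar n)$ is $-c_3\sigma_u^3+O_p(N^{-1/2})$.

**Step 2 (Invert the bounds).** For a sufficiently large constant $C_\epsilon$, the true $\sigma_u$ satisfies both
$$
|\hat\kappa_3+c_3\sigma_u^3|\le C_\epsilon(1+\hat\tau)N^{-1/2},\qquad |\hat\kappa_4-c_4\sigma_u^4|\le C_\epsilon N^{-1/2}
$$
with probability at least $1-\epsilon$. The squares of the nonnegative solutions form an interval. The inequality $|s-t|^j\le|s^j-t^j|$ for $s,t\ge0$, with $j=3/2$ and $j=2$, bounds its length by $Cr_N(1+\hat\tau)$. This proves part 1.

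**Step 3 (Choose two hypotheses).** Fix $\beta=0$ and a total error standard deviation $\omega\in(\underline v,\bar v)$. In the notation of Lemma 3, compare $r=0$ with $r^2=c_2r_N(\tau_N)$. Both hypotheses are admissible for large $N$, and their values of $\sigma_u^2$ differ by $\omega^2r^2/(1-2/\pi)$.

Under each hypothesis, draw the effects independently from $N(Eu_{it},\tau_N^2/2)$. Their mean offsets the mean error, and $P\{\tau(\alpha)\le\tau_N\}\to1$.

**Step 4 (Bound the divergence).** Write the standardized errors as $(z\pm w)/\sqrt2$. Then
$$
H_3(\varepsilon_1)+H_3(\varepsilon_2)=\{H_3(z)+3zH_2(w)\}/\sqrt2 .
$$
Under $r=0$, the observed level is Gaussian and independent of $w$. Its correlation with $z$ is $\omega/(\omega^2+\tau_N^2)^{1/2}$. Conditioning on the level multiplies the norm of $H_j(z)$ by the $j$th power of this correlation.

The likelihood ratio for one producer is the conditional expectation of $\Lambda_r$ given the observations. By Lemma 3, its chi-squared divergence is at most
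$$
C(r^6/\tau_N^2+r^8)\le C(c_2^3+c_2^4)/N .
$$
For small $c_2$, the two laws of the sample are within $1/4$ in total variation. Under one of them, any estimator errs by at least half the separation with probability at least $3/8$. Removing the arrays with $\tau(\alpha)>\tau_N$ changes this probability by $o(1)$, which proves part 2. ∎
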